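# FIVE THIRDS: THE SHARP HINGE-TO-REGRET EXPONENT FOR RANDOM TRANSPORTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GapCycle bounds the decision regret of a minimum-cost-flow prediction linearly in a residual-cycle hinge. We determine how far this bound can be improved on a random instance. Consider the $n\times n$ transportation problem with independent exponential costs and uniformly random supplies and demands. Scale the hinge level $\lambda$ so that the existing bound is $O(\lambda)$. For a fixed margin $\kappa\in(0,1)$, large $n$, and $0<\lambda\le1$, the largest regret permitted at level $\lambda$ has expectation of order $\min\{\lambda^{5/3},\sqrt n\,\lambda^2\}$. The best size-independent exponent is therefore exactly $5/3$. In the penalized formulation of Aldous and Percus, the same analysis gives near-optimal transportation plans the scaling exponent $5/2$. This lies strictly between the exponent $2$ of spanning trees and the exponent $3$ predicted for matchings. We also prove an upper bound with exponent $3/2$ on every connected layered network with independent bounded-density costs and independent uniform capacities, conditional on feasibility. With random costs alone, the linear bound can remain tight.

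# 1 INTRODUCTION

GapCycle (Anonymous, 2027) trains a cost predictor by penalizing the largest mean margin violation on a residual cycle of the true optimum. Its main theorem bounds regret by this hinge times the amount of flow that the prediction moves. To obtain a certificate that needs no solve, the second factor is replaced by a worst-case constant. The certificate is then linear in the hinge.

On a random instance, a small hinge should also move little flow. Margin conditions capture this effect for a problem of fixed size, and they suggest quadratic regret (Hu et al., 2022). On a large network, however, small errors accumulate along long cycles. The amount that can be sent around a cycle also shrinks as the cycle grows. The true exponent depends on the balance between these two effects.

We compute this balance for random transportation. The contributions are: (i) matching upper and lower bounds on expected worst-case regret, with exponent $5/3$ and a crossover to quadratic behavior at $\lambda=n^{-3/2}$; (ii) the scaling exponent $5/2$ for penalized optima in the same model; and (iii) a $3/2$-power bound for layered networks with random costs and capacities, with an example showing that random costs alone are insufficient.

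# 2 RELATED WORK

**Regret bounds for predicted costs.** SPO+ is a convex pointwise upper bound on regret (Elmachtoub & Grigas, 2022). GapCycle obtains a pointwise bound from minimum-mean cycles, using the inverse-flow geometry of Ahuja & Orlin (2001). Hu et al. (2022) derive superlinear dependence on prediction error from an assumed condition on the gap between the best and second-best decisions. In our model the quadratic bound has optimal constant of order $\sqrt n$, and it has the correct order only for $\lambda=O(n^{-3/2})$.

**Near-optimal solutions of random problems.** Aldous (2001) proved that near-optimal random assignments are close to the optimum, and Chatterjee & Ray (2024) study related stability properties. The closest work to our question is Aldous & Percus (2003). They penalize the edges of the optimum and compare the resulting cost increase with the fraction of edges changed. Their cavity analysis and simulations predict exponent $3$ for matchings and tours, which corresponds to regret $\lambda^{3/2}$. Aldous et al. (2008) prove exponent $2$ for spanning trees. We know of no earlier derivation of $5/2$ for flows. It comes from bottlenecks along the optimal basis, which have no counterpart in unit-capacity problems.

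**Random bases and spanning trees.** Changing variables from costs to dual potentials and a tight tree is used for random assignment by Mordant (2026). Caracciolo et al. (2026) also study spanning trees associated with assignments. We combine this change of variables with the classical unimodularity of transportation bases and the tree count of Ehrenborg & van Willigenburg (2004). Our height estimate adapts the Aldous–Broder recursion of Hutchcroft (2020).

# 3 WORST-CASE REGRET AT A GIVEN HINGE

## 3.1 Problem Setting: Cycle Hinge and Decision Regret

Let $\mathcal X=\{x:Ax=\beta,\ 0\le x\le u\}$ be the feasible flows of a network with node set $V$ and $m$ arcs. Let $x^\star$ minimize the true cost $c^\top x$. A directed residual cycle $C$ at $x^\star$ has signed incidence vector $a_C$, with $a_C^\top c\ge0$ and $\|a_C\|_1\le|C|$. Write $r_c=(\|c\|_2^2+\varepsilon_c^2)^{1/2}$ for a fixed stabilizer $\varepsilon_c>0$. The GapCycle hinge of a prediction $\hat c$ is

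$$H(\hat c)=\max_C\frac1{|C|}\left[\kappa\frac{a_C^\top c}{r_c}-\frac{a_C^\top\hat c}{r_{\hat c}}\right]_+ .$$

We fix $\kappa\in(0,1)$, which includes the value $1/2$ used by GapCycle. Theorem 1 of Anonymous (2027) states that every $\hat x\in\arg\min_{x\in\mathcal X}\hat c^\top x$ satisfies

$$c^\top(\hat x-x^\star)\le\frac{r_c}{\kappa}H(\hat c)\,\|\hat x-x^\star\|_1. \tag{1}$$

The best regret guarantee available at hinge level $t$ is

$$D(t)=\sup\left\{c^\top(\hat x-x^\star):\ r_cH(\hat c)\le t,\ \hat x\in\arg\min_{x\in\mathcal X}\hat c^\top x\right\}.$$

An upper bound on $D$ applies to every predictor, however it depends on the data. It also applies when $H$ is bounded through GapCycle's cached-hinge certificate. A lower bound on $D$ limits every regret certificate based on the hinge level, even one that knows the whole instance.

## 3.2 Penalized Optima

Define

$$\Pi(t)=\max_{x\in\mathcal X}\left\{t\|x-x^\star\|_1-c^\top(x-x^\star)\right\}\ge0 .$$

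The objective is convex, so some vertex $x_t$ attains the maximum. Put $M(t)=\|x_t-x^\star\|_1$ and $R(t)=c^\top(x_t-x^\star)$. For all $s$ we have $\Pi(s)\ge sM(t)-R(t)$, with equality at $s=t$. Hence, for $K\ge1$,

$$\max\{\Pi(t),R(t)\}\le tM(t)\le\Pi(2t),\qquad R(t)\ge\frac{\Pi(t)}K-\Pi(t/K). \tag{2}$$

Doubling (1) and subtracting the regret from both sides gives

$$D(t)\le\Pi(2t/\kappa). \tag{3}$$

Conversely, $x_t$ is optimal for the prediction

$$\hat c=c-t\,\operatorname{sign}(x_t-x^\star). \tag{4}$$

Indeed, every feasible $x$ has $\hat c^\top(x-x^\star)\ge-\Pi(t)$, with equality at $x_t$.

Small perturbations of $c$ have small hinge. With $\eta=\min\{1/2,1-\kappa\}$,

$$\|\hat c-c\|_\infty\le t,\quad\|\hat c-c\|_2\le\eta r_c\quad\Longrightarrow\quad r_cH(\hat c)\le2t. \tag{5}$$

To see this, note that the second hypothesis gives $r_c/2\le r_{\hat c}\le r_c/\kappa$. Since $a_C^\top c\ge0$, the expression inside the hinge bracket is at most $a_C^\top(c-\hat c)/r_{\hat c}\le2t|C|/r_c$.

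## 3.3 Random Transportation

There are $n$ sources and $n$ sinks, with an arc from each source to each sink. Capacities are large enough never to bind. The costs are independent exponential variables of mean one. The supply and demand vectors are each uniform on $\{a\in\mathbb R_+^n:\sum_i a_i=n\}$, independently of each other and of the costs.

The cheapest arc at a node has mean cost $1/n$, so we write $t=\lambda/n$. Since $\|x-x^\star\|_1\le2n$, inequality (1) gives $D(\lambda/n)\le2\lambda/\kappa$.

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants depending only on $\kappa$.

# 4 THEORY

Appendix A contains complete proofs of the statements in this section.

## 4.1 The Sharp Regret Law

Let

$$\varphi_n(\lambda)=\min\{\lambda^{5/3},\sqrt n\,\lambda^2\}.$$

**Theorem 1** (Five-thirds law)**.** *Fix $\kappa\in(0,1)$. In the model of Section 3.3, for all $n\ge n_0(\kappa)$ and all $0<\lambda\le1$,*

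$$\mathbb E\,D(\lambda/n)\asymp\varphi_n(\lambda).$$

*The same estimate holds for the expected largest regret over predictions with $\|\hat c-c\|_\infty\le\lambda/n$.*

In particular, no bound $O(\lambda^\alpha)$ with $\alpha>5/3$ holds uniformly in $n$.

**Proof sketch.** Given the dual potentials, the optimal basis is a uniform spanning tree of a dense graph. Its flows are uniform on a simplex, so a tree path of length $L$ has bottleneck of order $1/L$.

For the lower bound, we find order $n/L^2$ disjoint subtrees, each with order $L^2$ nodes and each able to carry $1/L$ units over distance $L$. An auxiliary assignment problem joins them into cycles of total cost $O(L^{-4})$ per unit of flow. This moves order $n/L^2$ flow at cost $O(L^{-5})$.

For the upper bound, we cut the tree into segments along which any cheap circulation is nearly constant. Bounding each segment by its bottleneck gives $\mathbb E\,\Pi(\lambda/n)\lesssim\lambda^2L+\lambda/L^2$. Both arguments balance at $L\asymp\lambda^{-1/3}$. The crossover occurs when $L$ reaches $\sqrt n$.

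**Corollary 1** (Scaling exponent $5/2$)**.** *In the same model, for large $n$ and $n^{-3/2}\le\lambda\le1$, the penalized optimum satisfies*

$$\delta:=\frac{\mathbb E\,M(\lambda/n)}{2n}\asymp\lambda^{2/3},\qquad\mathbb E\,R(\lambda/n)\asymp\delta^{5/2}.$$

Here $\delta$ is the expected fraction of mass that is rerouted.

## 4.2 General Layered Networks

A network is *layered* if its nodes have integer levels and every arc goes up one level. Bipartite networks and directed grids are examples.

**Theorem 2** (Superlinear regret control)**.** *Fix $\kappa\in(0,1)$, a connected layered network, and its supplies. Let all costs and capacities be independent. Assume that each cost has density at most $\phi$, each capacity is uniform on $[0,1]$, and feasibility has positive probability. Then, for every $t>0$,*

$$\mathbb E[D(t)\mid\text{feasible}]\lesssim\sqrt{\phi m|V|}\;t^{3/2}+\phi m\,t^2 .$$

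For comparison, (1) gives $mt/\kappa$.

**Proof sketch.** The segment argument applies to any spanning tree, with spare capacities as the bottlenecks. Without information on the tree's shape, it gives $t(\phi mtL+|V|/L)$. We optimize over $L$.

**Random costs alone do not suffice.** Send one unit through two parallel paths of $\ell$ arcs each, with unit capacities and independent costs uniform on $[0,1]$. By the central limit theorem, for large $\ell$ the path costs differ by an amount in $[\sqrt\ell,2\sqrt\ell]$ with probability bounded away from zero. Shifting every cost by $\ell^{-1/2}$ in favor of the worse path then makes that path optimal. This shift has Euclidean norm $\sqrt2$, while $r_c\to\infty$ in probability. By (5), $\mathbb E\,D(t)\gtrsim mt$ at $t=2/\sqrt\ell$.

# 5 LIMITATIONS

Theorem 1 uses the specific distributions of Section 3.3 and determines expectations up to constants. Its lower bound concerns instance-dependent predictions that the hinge permits, and it does not say that training produces them. Corollary 1 concerns the penalized problem, rather than a hard constraint on distance. We do not know whether $3/2$ is optimal in Theorem 2. That theorem uses capacities whose range starts at zero, so it does not cover GapCycle's NETGEN benchmark.

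# 6 CONCLUSION

On random transportation, the linear hinge-to-regret bound improves to exponent $5/3$ in expectation, and no larger exponent holds uniformly in the network size. The exponent is set by the geometry of the optimal basis together with the bottlenecks of its paths.

# A PROOFS

## A.1 Preliminaries

We use five published facts. All graphs in this list are finite and connected.

**F1** (Ehrenborg & van Willigenburg, 2004). A bipartite graph with $n$ nodes on each side and nested neighborhoods has $n^{-2}\prod_v\deg v$ spanning trees.

**F2** (Aldous, 1990; Broder, 1989). Let $(X_s)_{s\in\mathbb Z}$ be a stationary simple random walk. Let each $v\ne X_s$ point along its last exit before time $s$. The result $T_s$ is a uniform spanning tree. Its root $X_s$ is independent of the tree and has law proportional to degree.

**F3** (Wilson, 1996). Identify a nonempty node set $W$ to one node, and view a uniform spanning tree of the result as a forest $F$ in the original graph. One can sample $F$ by starting from $W$ and adding loop-erased random walks, each stopped on hitting the current forest. The starting nodes may be taken in any order.

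**F4** (Feder & Mihail, 1992; see Lyons & Peres, 2016, Chapters 4 and 10). This forest can be coupled with a uniform spanning tree $T$ of the original graph so that $F\subseteq T$.

**F5** (Linusson & Wästlund, 2004; Nair et al., 2005). An $N\times N$ assignment problem with independent mean-one exponential costs has expected optimum $\sum_{i\le N}i^{-2}<2$.

In a rooted tree, the *height* of a node is its largest distance to a descendant. For an integer $L\ge1$, let $S_L$ be the set of nodes of height at least $L$.

## A.2 Law of the Optimal Basis

In the transportation model, the optimum is almost surely unique and its support is a spanning tree $T$. Choose potentials with $c_{ij}=p_i-q_j$ on $T$. They are unique up to a common shift. The reduced costs $\gamma_{ij}=c_{ij}-p_i+q_j$ are nonnegative, and every feasible $x$ satisfies

$$c^\top(x-x^\star)=\sum_{e\notin T}\gamma_ex_e. \tag{6}$$

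Let $\Gamma$ be the bipartite graph joining source $i$ to sink $j$ when $q_j<p_i$.

**Lemma 1** (Basis law)**.** *Given the potentials, $T$ is a uniform spanning tree of $\Gamma$. Given also $T$, the variables $\gamma_{ij}-[q_j-p_i]_+$ for $ij\notin T$ are independent mean-one exponentials. The tree flows are independent of these variables and uniform on the simplex of total mass $n$.*

*Proof.* Almost surely, a given tree is the optimal support exactly when its flows and its non-tree reduced costs are positive. The first condition involves only supplies and demands. The second involves only costs.

For a fixed tree, the linear map from tree flows to balanced supplies and demands is a bijection. It is also a bijection on integer points, because the flows can be recovered by removing leaves. Its Jacobian therefore has the same absolute value for all trees. Every tree is thus equally likely to have positive flows, and conditionally those flows are uniform on the simplex.

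The change of variables from tree costs to potentials, with one potential fixed at zero, is also unimodular. A tree arc contributes the density $e^{-(p_i-q_j)}\mathbf 1\{p_i>q_j\}$. A non-tree arc contributes the probability $e^{-[p_i-q_j]_+}$. The joint density of $(T,p,q)$ is therefore proportional to

$$\mathbf 1\{T\subseteq\Gamma\}\exp\Big(-\sum_{i,j}[p_i-q_j]_+\Big). \tag{7}$$

This proves that $T$ is conditionally uniform. The law of the reduced costs follows from memorylessness. □

Under this conditioning, every nonempty $Q\subseteq T$ and every $a\ge0$ satisfy

$$\Pr\Big(\min_{e\in Q}x_e^\star\ge a\Big)=\Big[1-\frac{a|Q|}n\Big]_+^{2n-2},\qquad\mathbb E\min_{e\in Q}x^\star_e=\frac n{(2n-1)|Q|}\le\frac1{|Q|}. \tag{8}$$

List the $2n$ nodes by increasing potential. Let $J$ be the sinks in the first half of the list, and $I$ the sources in the second half. These sets have the same size $k$. Call $I\cup J$ the *core*. Every pair in $I\times J$ is an edge of $\Gamma$, and every edge of $\Gamma$ has an endpoint in the core.

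**Lemma 2** (Large core)**.** *We have $\Pr(k<n/3)\le e^{-\Omega(n)}$.*

*Proof.* Record the list as a word in the letters "source" and "sink". The graph $\Gamma$ is connected exactly when the word starts with a sink and ends with a source. We show that all such words are equally likely.

Consider a gap between consecutive potentials, with $a$ sources above it and $b$ sinks below it. Its length has coefficient $ab$ in the sum in (7), so integrating it gives $1/(ab)$. By F1, summing over $T$ gives $n^{-2}\prod_v\deg v$.

Pair each of the first $2n-1$ nodes with the gap after it. A sink has degree $a$ and leaves the factor $1/b$, where $b$ runs through $1,\dots,n$. A source has degree $b$ and leaves $1/a$, where $a$ runs through $n-1,\dots,1$. The last source has degree $n$. The product is the same for every word, and every word has $(n!)^2$ labelings.

Hence $k-1$ is hypergeometric with $n-1$ draws and mean $(n-1)/2$. Hoeffding's inequality gives the claim. □

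## A.3 Walk and Height Estimates

Throughout this subsection, fix potentials with $k\ge n/3$.

**Lemma 3** (Walk estimates)**.** *Simple random walk on $\Gamma$ has the following properties.*

*(a) From any node, the next step is in the core with probability at least $1/3$. Any set $Z$ contained in $I$ or in $J$ is visited during the next three steps with probability at least $|Z|/(9n)$.*

*(b) If the start is uniform on $I$, on $J$, or on the core, then $\Pr(X_s=v)\le9/n$ for all $s$ and $v$. Also, $\Pr(X_s=X_{s'})\le108/n$ for $s<s'$.*

*Proof.* A core node has $k$ core neighbors and degree at most $n$. Every other node has only core neighbors. This gives the first claim. After one or two steps, according to parity, the walk is in the core on the side opposite $Z$ with probability at least $1/9$. It then enters $Z$ with probability at least $|Z|/n$.

In (b), the initial mass at $v$ is at most $\deg(v)/k^2$. The degree measure is invariant, so this bound persists, and it is at most $9/n$. With $P$ the transition matrix, it follows that $\Pr(X_s=X_{s'})\le(9/n)\operatorname{tr}P^{s'-s}$. Odd powers have trace zero. Since the eigenvalues are real and lie in $[-1,1]$, positive even powers have trace at most

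$$\operatorname{tr}P^2=2\sum_{vw\in\Gamma}\frac1{\deg v\,\deg w}\le\frac2k\sum_v\deg v\cdot\frac1{\deg v}\le12 .$$

The first inequality uses that each edge has an endpoint of degree at least $k$. □

**Lemma 4** (Few tall subtrees)**.** *Root $T$ at an independent node chosen proportionally to its degree in $\Gamma$. Then $\mathbb E|S_L|\lesssim n/L$ for every $L\ge1$. The root has expected height $O(\sqrt n)$.*

*Proof.* Use the trees $T_s$ of F2 and put $s_L=\mathbb E|S_L|$. For $L\le2n$, let $a=3\lceil72n/L\rceil$.

At most $a+1$ nodes are visited during $[0,a]$. Suppose $v\in S_{2L}(T_a)$ is not one of them. Last-visit times increase along pointers, so no descendant of $v$ is visited either. These descendants have the same pointers in $T_0$. Hence some $w\in S_L(T_0)$ has an upward path of exactly $L$ edges in $T_0$ that ends at $v$ and is not visited during $[0,a]$. Different nodes $v$ give different nodes $w$.

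The tree $T_0$ is determined by the walk up to time zero. A path of $L$ edges has at least $L/2$ core nodes, and so at least $L/4$ on one side. By Lemma 3(a), the later walk avoids it up to time $a$ with conditional probability at most $(1-L/(36n))^{a/3}<1/4$. Therefore

$$s_{2L}\le a+1+\frac{s_L}4\le\frac{224n}L+\frac{s_L}4 .$$

We have $s_1\le2n$, and $s_L=0$ for $L\ge2n$. Induction gives $Ls_L\le896n$ when $L$ is a power of two. Monotonicity handles the other values.

If the root has height at least $2L$, then $|S_L|\ge L$. This has probability $O(n/L^2)$ by Markov's inequality. Summing the tail gives the last claim. □

## A.4 The Bottleneck Inequality

The next lemma is deterministic and holds in any network.

**Lemma 5** (Bottleneck inequality)**.** *Let $T$ be a rooted spanning tree, $B$ a set of non-tree arcs, and $L\ge1$ an integer. There is a family $\mathcal Q$ of nonempty subsets of $T$, depending only on these data, with*

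$$|\mathcal Q|\le16|B|+6|S_L|/L$$

*and the following property. If $Ad=0$ and $d_e\le w_e$ on $T$, where $w\ge0$, then*

$$\sum_{e\in T}[d_e]_+\le\sum_{Q\in\mathcal Q}|Q|\min_{e\in Q}w_e+6LY,\qquad Y=\sum_{e\notin T\cup B}|d_e| .$$

*Proof.* **Construction.** Call a node a *terminal* if it is an endpoint of an arc of $B$ or has height exactly $2L$. Nodes of the latter kind have disjoint subtrees, each with at least $L$ nodes of $S_L$. So there are at most $2|B|+|S_L|/L$ terminals.

Let $T'$ consist of the root and all paths from terminals to the root. It contains $S_{2L}$. Any path to the root has at most $2L$ nodes outside $S_{2L}$, so $T'$ has at most $|S_L|+4L|B|$ arcs.

Split $T'$ at terminals and branching nodes. The number of resulting paths is at most twice the number of terminals. Split these paths further into *segments* of at most $L$ arcs. This gives at most $8|B|+3|S_L|/L$ segments. Divide each segment into its upward-pointing and downward-pointing arcs, and let $\mathcal Q$ be the family of nonempty classes.

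**Arcs outside $T'$.** Let $y(v)$ be the sum of $|d_e|$ over arcs $e\notin T\cup B$ incident to $v$. Then $\sum_vy(v)\le2Y$. The subtree below an arc outside $T'$ has no endpoint of $B$. By conservation, $|d_e|$ on that arc is at most the sum of $y$ over the subtree. Each node lies below at most $2L$ such arcs, so they contribute at most $4LY$.

**Arcs in $T'$.** For a segment $\sigma$, let $Y_\sigma$ be the sum of $y(v)$ over nodes whose path to the root first meets $T'$ at an interior node of $\sigma$. None of these nodes is an endpoint of $B$, and $\sum_\sigma Y_\sigma\le2Y$. By conservation, the upward flows on any two arcs of $\sigma$ differ by at most $Y_\sigma$.

Thus $d_e\le w_{e'}+Y_\sigma$ whenever $e$ and $e'$ are in the same class $Q$. The class contributes at most $|Q|\min_Qw+|Q|Y_\sigma$. The last terms sum to at most $2LY$. □

**Proposition 1** (Upper bound)**.** *For random transportation and every $\lambda>0$,*

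$$\mathbb E\,\Pi(\lambda/n)\lesssim\varphi_n(\lambda)+\lambda^2 .$$

*Proof.* Condition on the potentials, on $T$, and on a root chosen as in Lemma 4. Let $L$ depend only on these data. Put $t=\lambda/n$ and $B=\{e\notin T:\gamma_e\le12tL\}$. Lemma 1 gives $\mathbb E|B|\le12n^2tL$.

All feasible flows have the same total mass, so $\|x-x^\star\|_1=2\sum_{e\in T}[x^\star_e-x_e]_+$. Apply Lemma 5 with $d=x^\star-x$ and $w=x^\star$. By (6), the cost of $x$ exceeds the optimum by at least $12tLY$. This cancels the error term, leaving

$$\Pi(t)\le2t\sum_{Q\in\mathcal Q}|Q|\min_{e\in Q}x_e^\star .$$

The flows are conditionally independent of $\mathcal Q$. By (8), the conditional expectation of $\Pi(\lambda/n)$ is at most a constant times

$$\lambda^2L+\frac{\lambda|S_L|}{nL}. \tag{9}$$

When $k\ge n/3$, apply Lemma 4 with two choices of $L$. Taking $L=\lceil\lambda^{-1/3}\rceil$ gives $O(\lambda^{5/3}+\lambda^2)$. Taking $L$ to be one more than the height of the root makes $S_L$ empty and gives $O(\sqrt n\,\lambda^2)$.

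When $k<n/3$, take $L=2n$. By Lemma 2, this case contributes $O(\lambda^2ne^{-\Omega(n)})=O(\lambda^2)$. □

## A.5 Construction of Cheap Circulations

Fix potentials with $k\ge n/3$ and an integer $2\le L\le\theta\sqrt n$. Here $\theta>0$ is a sufficiently small absolute constant and $n$ is large. Choose $W\subseteq J$ of size $\lceil n/(1000L)\rceil\le n/(500L)$.

Let $F\subseteq T$ be the forest from F3 and F4. Given $T$, sample it independently of the flows and reduced costs. Delete from $F$ every arc with flow below $1/L$, and call the remaining components *pieces*. A pair in $I\times J$ is *long* if its nodes lie in one piece at distance at least $L$. For a piece $K$, let $s_K$ count its core nodes and $g_K$ its long pairs.

**Lemma 6** (Moments of pieces)**.** *We have*

$$\mathbb E\sum_Kg_K\gtrsim nL^2,\qquad\mathbb E\sum_Ks_K^3\lesssim nL^4 .$$

*Proof.* Let $\zeta$ be the hitting time of $W$. By Lemma 3(a), a walk from any node avoids $W$ at times $1,\dots,s$ with probability at most

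$$\psi(s)=\exp\big(-\lfloor s/3\rfloor/(9000L)\big).$$

Note that $\sum_s\psi(s)\lesssim L$ and $\sum_ss\psi(s)\lesssim L^2$.

**First bound.** Choose $i\in I$ and $j\in J$ independently and uniformly. Run Wilson's algorithm from $i$ and then from $j$, with walks $X$ and $X'$.

Fix an absolute constant $C_1$ with $\Pr(\zeta>C_1L)\le1/8$. Lemma 3(b) gives $\Pr(\zeta<3L)\le27/500$. For small $\theta$, it also shows that $X$ repeats a node by time $C_1L$ with probability at most $1/8$. So with probability at least $1/2$, the first walk is self-avoiding and $3L\le\zeta\le C_1L$.

Condition on such a walk. Among $X_L,\dots,X_{3L-1}$ there are at least $L$ core nodes. Let $Z$ consist of at least $L/2$ of them on one side. For small $\theta$, the current forest, including $W$, has at most $n/(200L)$ nodes. By Lemma 3(b), $X'$ meets it before time $2L$ with probability less than $1/6$.

At $L$ of the times $s\in\{0,\dots,2L-1\}$, the walk $X'$ is on the side opposite $Z$. At each such time, with probability at least $1/3-1/6$, it is in the core and has not yet met the forest. It then enters $Z$ with probability at least $L/(2n)$. These first-hit events are disjoint, so their union has probability at least $L^2/(12n)$.

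On that union, $F$ joins $i$ to $j$ by a path of length between $L$ and $5L$. By (8), the path survives deletion with probability at least $(1-5/n)^{2n-2}\gtrsim1$. Multiplying by $k^2$ proves the first bound.

**Second bound.** Run Wilson's algorithm from three independent uniform core nodes. The initial mass at any $v$ is at most $\deg(v)/k^2$, so reversing the walk gives

$$\Pr(X_s=v,\ \zeta\ge s)\le\frac{\deg v}{k^2}\,\psi(s)\le\frac9n\psi(s). \tag{10}$$

Let the first branch have $b$ nodes, including its endpoint in $W$. Then $\mathbb Eb\lesssim L$ and $\mathbb Eb^2\lesssim L^2$. By (10), the second walk stops on this branch at time $s$ with probability at most $9b\psi(s)/n$. The two branches then have at most $b+s$ nodes. Again by (10), the third walk stops on them with probability $O((b+s)L/n)$.

The three starting nodes therefore share a component of $F$ with probability at most a constant times

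$$\frac L{n^2}\,\mathbb E\sum_sb(b+s)\psi(s)\lesssim\frac{L^4}{n^2}.$$

Multiplying by $(2k)^3$ bounds the expected sum of cubed core sizes in $F$. Deleting arcs cannot increase this sum. □

**Proposition 2** (Lower bound)**.** *For random transportation, large $n$, and $0<\lambda\le1$,*

$$\mathbb E\,\Pi(\lambda/n)\gtrsim\varphi_n(\lambda).$$

*Proof.* By Lemma 2 and $\Pi\ge0$, it suffices to work with fixed potentials having $k\ge n/3$.

**Useful pieces.** Call a piece *useful* if $s_K\le C_2L^2$ and $g_K\ge L^4/C_2^2$, where $C_2$ is a large constant. We have $g_K\le s_K^2$ and $\sum_Ks_K\le2n$.

Pieces that violate the first condition contribute at most $\sum_Ks_K^3/(C_2L^2)$ long pairs. Those that violate the second contribute at most $\sum_Ks_KL^2/C_2\le2nL^2/C_2$, since $g_K\le s_K\sqrt{g_K}$. For large enough $C_2$, Lemma 6 shows that useful pieces contain $\gtrsim nL^2$ long pairs in expectation. Their number $N$ therefore satisfies

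$$\mathbb EN\gtrsim n/L^2 .$$

Let $I_K$ and $J_K$ be the core sources and sinks of a useful piece. Both have size $\gtrsim L^2$, because $|I_K||J_K|\ge g_K$. At least a fraction $C_2^{-4}$ of $I_K\times J_K$ consists of long pairs.

**Joining the pieces.** Condition on $T$, $F$, and $x^\star$. For $ij\in I\times J$, put $\xi_{ij}=\gamma_{ij}$ off $T$, and use fresh mean-one exponentials on $T$. By Lemma 1, the $\xi_{ij}$ are independent mean-one exponentials with $\gamma_{ij}\le\xi_{ij}$.

Form the $N\times N$ matrix whose entry $(K,K')$ is the minimum of $\xi$ on $I_K\times J_{K'}$. Its entries are independent exponentials with rates $\gtrsim L^4$. By F5 and monotonicity, its optimal assignment has expected cost $O(L^{-4})$.

The arcs attaining the assigned entries use one source $i_K$ and one sink $j_K$ in each useful piece. In each block, the location of the minimum is uniform and independent of its value. Hence $(i_K,j_K)$ is uniform on $I_K\times J_K$.

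Add $1/L$ to every selected arc. Along the path from $i_K$ to $j_K$ in each useful piece, alternately subtract and add $1/L$, starting and ending with subtraction. This restores all supplies and demands. The paths are disjoint and their arcs carry at least $1/L$, so the new flow $x$ is feasible. If $N=0$, take $x=x^\star$.

A selected arc can lie on the path of $K$ only if it is $i_Kj_K$ itself, in which case that pair is not long. So each long pair $(i_K,j_K)$ contributes at least $1$ to $\|x-x^\star\|_1$. Together with (6), this gives

$$\mathbb E\|x-x^\star\|_1\gtrsim n/L^2,\qquad\mathbb E\,c^\top(x-x^\star)\lesssim L^{-5}.$$

Choose $L=\lceil C_3\lambda^{-1/3}\rceil$ with a large constant $C_3$. The expected reward, which is $\gtrsim\lambda/L^2$, is then at least twice the expected cost. Thus $\mathbb E\,\Pi(\lambda/n)\gtrsim\lambda^{5/3}$, provided this $L$ is at most $\theta\sqrt n$.

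**Small $\lambda$.** Otherwise $\lambda\lesssim n^{-3/2}$, and we take $L=\lfloor\theta\sqrt n\rfloor$. The number $G$ of long pairs satisfies $G\le n^2$ and, by Lemma 6, $\mathbb EG\gtrsim n^2$. Long pairs are not tree arcs, so their reduced costs are independent mean-one exponentials.

One of these reduced costs is at most $\lambda L/(2n)$ with probability

$$\mathbb E\big[1-e^{-G\lambda L/(2n)}\big]\gtrsim\lambda n^{3/2},$$

because the exponent is bounded. Send $1/L$ around the cycle that this arc forms with its piece. The flow changes by at least $1$ in $\ell_1$, at cost at most $\lambda/(2n)$. On this event $\Pi(\lambda/n)\ge\lambda/(2n)$. Hence $\mathbb E\,\Pi(\lambda/n)\gtrsim\sqrt n\,\lambda^2$. □

## A.6 Proof of Theorem 1 and Corollary 1

For $0<\lambda\le1$ we have $\lambda^2\le\varphi_n(\lambda)$. Propositions 1 and 2 therefore give $\mathbb E\,\Pi(\lambda/n)\asymp\varphi_n(\lambda)$. For $K\ge1$,

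$$\varphi_n(K\lambda)\le K^2\varphi_n(\lambda),\qquad\varphi_n(\lambda/K)\le K^{-5/3}\varphi_n(\lambda).$$

Taking expectations in (2), with $K$ a sufficiently large constant, gives

$$\frac\lambda n\,\mathbb E\,M(\lambda/n)\asymp\mathbb E\,R(\lambda/n)\asymp\varphi_n(\lambda). \tag{11}$$

This proves Corollary 1, since $\varphi_n(\lambda)=\lambda^{5/3}$ for $\lambda\ge n^{-3/2}$.

The upper bound on $D$ follows from (3) and Proposition 1. For the lower bound, use prediction (4) with $t=\lambda/(2n)$. Both $x_t$ and $x^\star$ are vertices, so each has fewer than $2n$ nonzero entries. Thus $\|\hat c-c\|_2\le\lambda/\sqrt n$. By (5),

$$D(\lambda/n)\ge R(t)\quad\text{unless}\quad r_c<\frac{\lambda}{\eta\sqrt n}.$$

Since $c_{11}\le r_c$, the exception has probability at most $\lambda/(\eta\sqrt n)$. Also $R(t)\le tM(t)\le\lambda$ always. Therefore

$$\mathbb E\,D(\lambda/n)\ge\mathbb E\,R(t)-\frac{\lambda^2}{\eta\sqrt n}\gtrsim\varphi_n(\lambda)$$

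for large $n$, by (11).

Finally, if $\|\hat c-c\|_\infty\le t$, then the regret of $\hat x$ is at most $(c-\hat c)^\top(\hat x-x^\star)\le t\|\hat x-x^\star\|_1$. As in (3), it is at most $\Pi(2t)$. Prediction (4) attains regret $R(t)$. Taking $t=\lambda/n$ proves the sup-norm statement. □

## A.7 Proof of Theorem 2

To remove degeneracy, replace each lower bound by $-\omega U_e$. Here $0<\omega\le1/|V|$, and the $U_e$ are independent and uniform on $[0,1]$. Condition on feasibility of this relaxed instance. Almost surely it has a unique optimal basis, consisting of a spanning tree $T$ and a choice of bound for each other arc. Root $T$ at a fixed node, and write $x^\star$, $\gamma$, and $\Pi_\omega$ for the relaxed optimum, reduced costs, and penalized value.

Let $B$ be the set of non-tree arcs with $|\gamma_e|\le\rho$, where $\rho=14tL$.

**Cheap arcs.** We use the usual isolation argument (cf. Beier & Vöcking, 2006). Fix all data except $c_e$. A basis with $e$ nonbasic at its lower bound, if optimal for some value of $c_e$, is optimal on the upward half-line where $\gamma_e\ge0$. Two such half-lines overlap, so by generic uniqueness there is at most one such basis. The values of $c_e$ for which it has $0\le\gamma_e\le\rho$ form an interval of length $\rho$. The upper bound is symmetric. Hence $\mathbb E|B|\le2\phi m\rho$.

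**Bottlenecks.** Condition on the costs, the lower bounds, the optimal basis, and the capacities outside $T$. This fixes $x^\star$ and $B$. The only constraints on the tree capacities are $u_e>x_e^\star$. The spare capacities $w_e=u_e-x^\star_e$ are therefore independent, and each is stochastically at most $\omega$ plus a uniform variable on $[0,1]$. For nonempty $Q\subseteq T$,

$$\mathbb E\big[|Q|\min_Qw\big]\le|Q|\omega+1\le2 .$$

**Conclusion.** For feasible $x$, put $d=x-x^\star$. Summing the conservation equations weighted by node level gives $\sum_ed_e=0$, so $\|d\|_1=2\sum_e[d_e]_+$. Each arc has $|d_e|\le2$. Lemma 5 yields

$$\|d\|_1\le2\sum_{Q\in\mathcal Q}|Q|\min_Qw+4|B|+14LY .$$

Also $c^\top d=\sum_{e\notin T}|\gamma_e||d_e|\ge14tLY$. Using $|S_L|\le|V|$, we obtain

$$\mathbb E\,\Pi_\omega(t)\lesssim t\big(\phi mtL+|V|/L\big).$$

Choose $L=\lceil\sqrt{|V|/(\phi mt)}\rceil$. This gives the bound of Theorem 2 for $\Pi_\omega(t)$, uniformly in $\omega$.

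Now let $\omega\downarrow0$. By compactness, the relaxed feasibility events decrease to the original one. On that event, the relaxed optima converge to the almost surely unique original optimum. Every originally feasible flow remains feasible, so $\Pi(t)\le\liminf\Pi_\omega(t)$. Fatou's lemma transfers the conditional bound to $\Pi(t)$, and (3) transfers it to $D(t)$. □
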